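# Halpern iteration of Bregman resolvents for families of monotone variational inequalities: weak uniformity and the exact condition on order and weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Halpern iteration of Bregman resolvents for a finite or countable family of maximal monotone mappings with a common zero in a reflexive Banach space. The Legendre function $f$ is strongly coercive and bounded on bounded sets, and the step sizes are bounded away from zero. The usual uniform convexity and smoothness assumptions on $f$, which force superreflexivity, are replaced by counterparts in the weak topology. We find the condition on the order of the resolvents and the anchoring weights that is necessary and sufficient for weak convergence with all such functions, mappings and step sizes. The convergence is strong if $f$ is also locally uniformly convex, and such functions exist on every separable reflexive space. For two or more mappings, no order or weights allow the weak convexity assumption to be omitted. The weak smoothness assumption cannot be omitted for the cyclic order. It can be omitted, almost surely, for an i.i.d. order with full support when $\sum\alpha_n=\infty$ and $\alpha_n\log n\to0$.

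**MSC:** 47H05; 47J20; 47J25

**Keywords:** Bregman resolvent; Halpern iteration; control sequence; strong convergence; variational inequalities

## 1 Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. We call $f:E\to\mathbb R$ *admissible* if it is a Legendre function, is bounded on bounded sets, and is strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Its *Bregman distance* is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The *Bregman projection* $P^f_Cx$ is the minimizer of $D_f(\cdot,x)$ over a nonempty closed convex set $C$. We call an admissible function *regular* if it is uniformly Fréchet differentiable and totally convex on bounded sets.

For a monotone mapping $A:C\to E^*$, the *variational inequality problem* asks for $z\in C$ with $\langle Az,y-z\rangle\ge0$ for all $y\in C$. Its solution set is denoted by $VI(C,A)$.

Halpern's anchoring [1] is a standard way to make resolvent methods converge strongly. In smooth, uniformly convex spaces it was developed by Kohsaka and Takahashi [2] and by Aoyama, Kimura and Kohsaka [3]. Suantai, Cho and Cholamjiak [4] gave a Bregman version. For continuous monotone mappings $A_1,\dots,A_N:C\to E^*$, Shahzad, Zegeye and Alotaibi [5] considered the scheme
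$$x_0=u\in C,\qquad x_{n+1}=P^f_C\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(T_{N,r_n}\cdots T_{1,r_n}x_n)\big),\tag{1.1}$$
where $T_{i,r}$ is the Bregman resolvent of the $i$th problem. Their Theorem 3.1 gives strong convergence to the projection of $u$ onto $\bigcap_iVI(C,A_i)\neq\emptyset$, provided that $f$ is regular, $\inf r_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Uniform assumptions of this kind persist in recent work on countable families [6]. More flexible orders have been studied in Hilbert spaces, including controls with bounded waiting times [7] and string averaging [8]. Random selection appears in the mini-batch Halpern method [9] and the Haugazeau-type method [10].

**Remark 1.1** A regular function exists only on a superreflexive space (see [11]). Thus the theorem of [5] says nothing about reflexive spaces such as $(\bigoplus_n\ell_1^n)_{\ell_2}$. It also leaves open how far the cyclic order can be relaxed.

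This paper addresses both points. We use the following two properties, required for all bounded sequences $\{x_n\}$, $\{y_n\}$:

- **(U1)** $D_f(y_n,x_n)\to0$ implies $y_n-x_n\rightharpoonup0$;
- **(U2)** $D_f(y_n,x_n)\to0$ implies $\nabla f(y_n)-\nabla f(x_n)\rightharpoonup0$.

For admissible $f$, countably many maximal monotone mappings with a common zero, and step sizes bounded away from zero, we prove the following.

1. Under (U1), (U2), the usual conditions on the weights and an explicit order condition $(O_1)$, the iterates converge weakly. They converge strongly if $f$ is locally uniformly convex. Property (U2) is unnecessary if $r_n\to\infty$, or if each mapping is repeated in long runs often enough (Theorem 3.1).
2. The conditions on the weights and $(O_1)$ are necessary for convergence with all data, even if only regular functions on Hilbert spaces are allowed (Theorem 3.2).
3. For at least two mappings, (U1) cannot be omitted, whatever the order and weights (Theorem 3.3). For the cyclic order, (U2) cannot be omitted either (Theorem 3.4).

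Several tools are borrowed. The basic Halpern estimate is that of [2, 5]. The use of uniform Gâteaux differentiability to identify weak limits goes back to Kohsaka and Takahashi [12]. Prescribing an orbit that escapes through new dimensions follows Genel and Lindenstrauss [13], who also used Kirszbraun's theorem, and Hundal [14]; see also [15]. Lemma 2.3 adapts the category argument of Fabian, Zajíček and Zizler [16].

## 2 Preliminaries

Let $f$ be admissible. Then its conjugate $f^*$ is admissible, both gradients are bounded on bounded sets, and $\nabla f^*=(\nabla f)^{-1}$ [17]. We have $D_f(y,x)=D_{f^*}(\nabla f(x),\nabla f(y))$. The function
$$\xi\mapsto D_f(y,\nabla f^*(\xi))=f(y)+f^*(\xi)-\langle\xi,y\rangle\tag{2.1}$$
is convex, has gradient $\nabla f^*(\xi)-y$, and has bounded sublevel sets. The point $p=P_C^fu$ satisfies
$$\langle\nabla f(u)-\nabla f(p),z-p\rangle\le0\qquad(z\in C).\tag{2.2}$$

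For a maximal monotone $A:E\to2^{E^*}$ and $r>0$, the resolvent $\operatorname{Res}^f_{rA}=(\nabla f+rA)^{-1}\nabla f$ is single-valued and defined on all of $E$ [18]. If $\nabla f(z)-\nabla f(x)=ra$, direct expansion gives
$$D_f(y,z)=D_f(y,x)+D_f(x,z)+r\langle a,x-y\rangle .\tag{2.3}$$
If $A:C\to E^*$ is monotone and hemicontinuous and $N_C$ is the normal cone mapping, then $A+N_C$ is maximal monotone [19]. Its zero set is $VI(C,A)$, and its resolvent is the mapping used in (1.1).

For a convex function $\varphi$, put $\Lambda_\varphi(x,y)=\frac12\varphi(x)+\frac12\varphi(y)-\varphi(\frac{x+y}2)$. We call $\varphi$ *uniformly convex on bounded sets* if $\Lambda_\varphi(x_n,y_n)\to0$ implies $x_n-y_n\to0$ for bounded sequences. It is *locally uniformly convex at $x$* if this holds when $x_n\equiv x$, and *locally uniformly convex* if it is so at every point. The subgradient inequality at the midpoint gives
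$$2\Lambda_\varphi(x,y)\le\varphi(y)-\varphi(x)-\langle\xi,y-x\rangle\qquad(\xi\in\partial\varphi(x)).\tag{2.4}$$
Let $y_t=x+t(y-x)$ for $0\le t\le1$. The function $G(t)=(1-t)\varphi(x)+t\varphi(y)-\varphi(y_t)$ is concave and vanishes at $0$ and $1$. Hence
$$G(t)\le2\Lambda_\varphi(x,y),\qquad \Lambda_\varphi(x,y_t)=G(t/2)-\tfrac12G(t)\le2\Lambda_\varphi(x,y).\tag{2.5}$$

**Lemma 2.1**

(i) *An admissible $f$ satisfies* (U2) *if it is uniformly Gâteaux differentiable on bounded sets. It satisfies* (U1) *if $f^*$ is.*

(ii) *A regular function is locally uniformly convex and satisfies* (U1) *and* (U2).

(iii) *Every separable reflexive space carries an admissible, locally uniformly convex function satisfying* (U1) *and* (U2).

*Proof* (i) For $v\in E$ and $t>0$, the subgradient inequality at $x_n$ gives
$$\langle\nabla f(x_n)-\nabla f(y_n),v\rangle\le\frac{D_f(y_n,x_n)}t+\frac{f(y_n+tv)-f(y_n)}t-\langle\nabla f(y_n),v\rangle .$$
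Let $n\to\infty$, then $t\to0$, and do the same with $-v$. The second assertion follows by duality.

(ii) Total convexity and uniform convexity on bounded sets are equivalent [20, Theorem 2.10]. Now use (2.4) and (i).

(iii) A separable space has an equivalent norm that is locally uniformly rotund and uniformly Gâteaux differentiable [21, Chapter II]. With this norm and a dense sequence $\{e_k^*\}$ in the dual unit ball, take $f(x)=\frac12\|x\|^2+\sum_k2^{-k}\langle e^*_k,x\rangle^2$. This function is admissible and locally uniformly convex, and (i) gives (U2). The inequality $D_f(y,x)\ge\sum_k2^{-k}\langle e_k^*,y-x\rangle^2$ gives (U1). □

The remaining lemmas are used for the counterexamples, and $H$ denotes a real Hilbert space. A *data set* is a bounded family $(x_j,\xi_j,f_j)$ in $H\times H\times\mathbb R$ such that
$$\Gamma(j,l):=f_j-\ell_l(x_j)\ge0,\qquad\text{where }\ \ell_l(x)=f_l+\langle\xi_l,x-x_l\rangle .$$
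An *interpolant* is a convex function $\varphi$ with $\varphi\ge\ell_j$ and $\varphi(x_j)=f_j$ for all $j$, which for some $M>0$ satisfies
$$M^{-1}\|x\|^2-M\le\varphi(x)\le M\|x\|^2+M.\tag{2.6}$$
The *dual data* are $(\xi_j,x_j,\langle\xi_j,x_j\rangle-f_j)$. Passing to them replaces $\Gamma(j,l)$ by $\Gamma(l,j)$. Conjugation exchanges the interpolants of the two data sets.

**Lemma 2.2**

(i) *If $\Gamma(j_n,l_n)\to0$ always implies $x_{j_n}-x_{l_n}\to0$, then some interpolant is uniformly convex on bounded sets.*

(ii) *Suppose that the data form a sequence and that $\inf_{j\ne l}\Gamma(j,l)>0$ for each $l$. Let $\varphi_0$ be the sum of $c\|\cdot\|^2$, $c>0$, and a continuous affine function, with $\varphi_0(x_j)\le f_j$ for all $j$. Then, for sufficiently small $c_l>0$ with $c_l\to0$,*
$$\varphi=\max\Big\{\varphi_0,\ \sup_l\big(\ell_l+c_l\|\cdot-x_l\|^2\big)\Big\}$$
*is an interpolant. It is locally uniformly convex at each $x$ with $\limsup_l\ell_l(x)<\varphi_0(x)$.*

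*Proof* (i) Take $D>\operatorname{diam}\{x_j\}$ and put
$$m(t)=\min\big\{1,\inf\{\Gamma(j,l):\|x_j-x_l\|\ge t\}\big\},\qquad\omega(t)=D^{-2}\int_0^t(t-s)m(s)\,ds .$$
The function $m$ is nondecreasing, is positive for $t>0$, and equals $1$ for $t\ge D$. Thus $\omega$ is increasing, strictly convex and of quadratic growth, and $\omega\le m$ on $[0,D]$.

The function $\Omega=\omega(\|\cdot\|)$ is uniformly convex on bounded sets. Indeed, if $\Lambda_\Omega(y_n,y_n')\to0$ for bounded sequences, then $\|y_n\|$, $\|y'_n\|$ and $\|(y_n+y_n')/2\|$ differ by $o(1)$, and the parallelogram law applies. Now $\varphi=\sup_l(\ell_l+\Omega(\cdot-x_l))$ is an interpolant, and $\Lambda_\varphi(x,y)\ge\inf_l\Lambda_\Omega(x-x_l,y-x_l)$.

(ii) The function $\varphi$ is an interpolant once $c_l\|x_j-x_l\|^2\le\Gamma(j,l)$ for all $j,l$. The functions under the supremum are equi-Lipschitz on bounded sets. So on a small ball about a point $x$ as in the statement, $\varphi$ is the maximum of finitely many strongly convex functions, and is therefore strongly convex there. The second inequality in (2.5) completes the proof. □

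**Lemma 2.3** *Let $\varphi$ and $\psi$ be locally uniformly convex interpolants of a data set and of its dual. Then there is an admissible, locally uniformly convex, continuously Fréchet differentiable $f$ with $\nabla f(x_j)=\xi_j$ for all $j$ and with the following properties. If $\varphi$ is uniformly convex on bounded sets, so is $f$. If $\psi$ is uniformly convex on bounded sets, then $f$ is uniformly Fréchet differentiable on bounded sets.*

*Proof* Choose $M$ so that $\varphi$ and $\psi^*$ satisfy (2.6), and let $\mathcal G$ be the set of all interpolants with this $M$. It is convex, and it is a complete metric space under uniform convergence on bounded sets.

For $m\ge1$, let $\mathcal O_m$ consist of those $h\in\mathcal G$ for which there are $g\in\mathcal G$ and $t\in(0,1)$ with
$$\sup_{\|x\|\le m}|h(x)-(1-t)g(x)-t\varphi(x)|<t/m .$$
This set is open and dense. For such $h$ we have $\Lambda_h\ge t(\Lambda_\varphi-2/m)$ on the ball of radius $m$. Hence, for $h\in\bigcap_m\mathcal O_m$, $\Lambda_h\to0$ implies $\Lambda_\varphi\to0$ along bounded sequences.

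Conjugation maps $\mathcal G$ onto the convex set of dual interpolants lying between the conjugates of the two bounds in (2.6). It is a homeomorphism, because on a bounded set the supremum defining a conjugate can be restricted to a ball independent of the function. The preceding argument therefore also applies to $h^*$ and $\psi$. By Baire's theorem, some $f\in\mathcal G$ inherits the stated convexity properties of $\varphi$, while $f^*$ inherits those of $\psi$.

For $\xi\in\partial f(x)$ and $\eta\in\partial f(y)$, (2.4) yields $2\Lambda_{f^*}(\xi,\eta)\le\langle\xi-\eta,x-y\rangle$. Since $\partial f$ is bounded on bounded sets, it is single-valued and continuous. It is uniformly continuous on bounded sets if $f^*$ is uniformly convex on bounded sets. Likewise $f^*$ is differentiable, so $f$ is Legendre. □

Recall that $A:H\to H$ is *1-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$. Such a mapping is Lipschitz and maximal monotone.

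**Lemma 2.4** *Let $Z\cup\{x_j:j\ge1\}\subset H$ be bounded, with $Z\neq\emptyset$, and let $d_j\in H$ satisfy*
$$\mu_j:=\inf\big\{\langle d_j,x_j-x\rangle:x\in Z\cup\{x_l:l>j\}\big\}>0 .$$
*If each $r_j\ge1$ is sufficiently large in terms of these data and $r_1,\dots,r_{j-1}$, then there is a 1-inverse strongly monotone $A:H\to H$ with $A=0$ on $Z$ and $r_jAx_j=d_j$ for all $j$.*

*Proof* Let $D$ be the diameter of the given set, and put $a_j=d_j/r_j$. Require $8\|a_j\|^2\le\mu_j/r_j$. For $l<j$, require also $\|a_j\|\le\|a_l\|$ and $2D\|a_j\|\le\mu_l/r_l$. Then, for $l<j$,
$$\langle a_l-a_j,x_l-x_j\rangle\ge\frac{\mu_l}{2r_l}\ge4\|a_l\|^2\ge\|a_l-a_j\|^2 .$$
The same holds with $(x_j,a_j)$ replaced by $(z,0)$, $z\in Z$. So the prescriptions $Ax_j=a_j$ and $A|_Z=0$ make $\mathrm{Id}-2A$ nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension to $H$, which defines the required $A$. □

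## 3 Main result

Let $I$ be a nonempty finite or countable set. Let $A_i:E\to2^{E^*}$, $i\in I$, be maximal monotone with $\mathcal F=\bigcap_iA_i^{-1}(0)\ne\emptyset$. Fix an *order* $i(1),i(2),\dots$ in $I$, *weights* $\alpha_n\in[0,1)$, and step sizes with $\inf r_n>0$. For $u,x_0\in E$, consider
$$\begin{cases}z_n=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(x_{n-1})\big),\\ x_n=\operatorname{Res}^f_{r_nA_{i(n)}}z_n,\qquad n\ge1.\end{cases}\tag{3.1}$$
The usual conditions on the weights are
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty .\tag{3.2}$$

Under (3.2), divide the positive integers into consecutive *blocks* $B_1,B_2,\dots$, ending each block as soon as its total weight reaches $1$. Each block then has weight in $[1,2)$. Call $n$ *$(i,R,L)$-good* if $[n-L,n+L]$ contains $R$ consecutive times $m$ with $i(m)=i$. Put
$$\beta(i,R,L)=\limsup_{k\to\infty}\ \sum\{\alpha_n:n\in B_k,\ n\text{ is not }(i,R,L)\text{-good}\},$$
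and consider the condition
$$\lim_{L\to\infty}\beta(i,R,L)=0\quad\text{for every }i\in I.\tag{$O_R$}$$
In words, $(O_1)$ says that, for each mapping, nearly all the weight lies within a bounded distance of the times at which that mapping is used.

**Theorem 3.1** *Let $f$ be admissible and satisfy* (U1). *Assume* (3.2) *and one of the following:*

(a) *$(O_1)$ holds and $f$ satisfies* (U2);

(b) *$(O_R)$ holds for every $R\ge1$;*

(c) *$(O_1)$ holds and $r_n\to\infty$.*

*Let $p=P^f_{\mathcal F}u$. Then the sequence* (3.1) *satisfies $D_f(p,x_n)\to0$ and $x_n\rightharpoonup p$. If $f$ is locally uniformly convex at $p$, then $x_n\to p$ strongly.*

*Proof* **Step 1: the basic estimate.** Put $c=\inf r_n$ and $v=\nabla f(u)-\nabla f(p)$. Define
$$a_n=\frac{\nabla f(z_n)-\nabla f(x_n)}{r_n}\in A_{i(n)}x_n,\qquad\Delta_n=D_f(x_n,z_n)+r_n\langle a_n,x_n-p\rangle .$$
Both terms of $\Delta_n$ are nonnegative. By (2.3), $V_n:=D_f(p,x_n)=D_f(p,z_n)-\Delta_n$.

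Convexity of (2.1) gives $D_f(p,z_n)\le\alpha_nD_f(p,u)+(1-\alpha_n)V_{n-1}$. Hence $\{V_n\}$ is bounded, and so are $\{x_n\}$, $\{z_n\}$ and their images under $\nabla f$. Similarly,
$$D_f(x_{n-1},z_n)\le\alpha_nD_f(x_{n-1},u)\to0.\tag{3.3}$$

Note that $\nabla f(z_n)-\alpha_nv=\alpha_n\nabla f(p)+(1-\alpha_n)\nabla f(x_{n-1})$. The gradient inequality for (2.1) at $\nabla f(z_n)$, with $y=p$, followed by convexity, yields
$$V_n\le(1-\alpha_n)V_{n-1}+\alpha_n\theta_n-\Delta_n,\qquad\theta_n:=\langle v,z_n-p\rangle .\tag{3.4}$$
Fix $K>\sup|\theta_n|$ and $\varepsilon>0$.

**Step 2: reduction to finitely many mappings.** For $y\in E$ let $K_y=\sup_nD_f(y,x_n)<\infty$, and put
$$F_{i,R}=\{z:\langle b,z-y\rangle\le K_y/(cR)\text{ whenever }b\in A_iy\}.$$
These sets are closed, convex and decreasing in $R$. By maximality, $\bigcap_RF_{i,R}=A_i^{-1}(0)$. Let $\mathcal K$ be a closed ball containing $\{z_n\}$. By (2.2) and weak compactness, there are a finite set $J\subset I$ and an integer $R$ such that
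$$\langle v,z-p\rangle<\varepsilon\quad\text{for all }z\in\mathcal K\cap\bigcap_{i\in J}F_{i,R}.\tag{3.5}$$
Put $R'=R$ in case (b) and $R'=1$ in the other cases. Fix $L$, and call $j$ *good* if it is $(i,R',L)$-good for every $i\in J$.

**Step 3: good times.** We claim that there is $\eta>0$ such that all sufficiently large good $j$ satisfy
$$\theta_j\le\varepsilon+\frac K\eta\sum_{|l-j|\le L}\Delta_l.\tag{3.6}$$
If not, there is a sequence of good times $j\to\infty$ along which $\theta_j>\varepsilon$, $\sum_{|l-j|\le L}\Delta_l\to0$ and $z_j\rightharpoonup z\in\mathcal K$. By (U1) and (3.3), the points $x_l$ with $|l-j|\le L$ also converge weakly to $z$. We show that $z\in F_{i,R}$ for each $i\in J$, which contradicts (3.5). Let $b\in A_iy$.

In case (a), choose $l$ with $|l-j|\le L$ and $i(l)=i$. By (U2) and $r_l\ge c$, we have $a_l\rightharpoonup0$. Also $0\le\langle a_l,x_l-p\rangle\le\Delta_l/c\to0$. Therefore
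$$\langle b,x_l-y\rangle\le\langle a_l,x_l-p\rangle+\langle a_l,p-y\rangle\to0,$$
and so $\langle b,z-y\rangle\le0$.

In cases (b) and (c), choose a set $S\subset[j-L,j+L]$ of $R'$ consecutive times at which $A_i$ is used. For $l\in S$, monotonicity and (2.3) give
$$r_l\langle b,x_l-y\rangle\le D_f(y,z_l)-D_f(y,x_l)\le\alpha_lD_f(y,u)+D_f(y,x_{l-1})-D_f(y,x_l).$$
Thus $\sum_{l\in S}r_l\langle b,x_l-y\rangle\le K_y+o(1)$. Divide by $\sum_{l\in S}r_l$ and pass to the limit. We get $\langle b,z-y\rangle\le K_y/(cR)$ in case (b), and $\langle b,z-y\rangle\le0$ in case (c). This proves the claim.

**Step 4: summation.** Choose $m$ so that (3.6) holds for good $j>m$, and so that
$$(1-\alpha_j)^L\ge\tfrac12,\qquad2K(2L+1)\alpha_j\le\eta\qquad(j>m).$$
With $\pi_{n,j}=\prod_{l=j+1}^n(1-\alpha_l)$, iteration of (3.4) gives
$$V_n\le\pi_{n,m}V_m+\sum_{j=m+1}^n\pi_{n,j}(\alpha_j\theta_j-\Delta_j).\tag{3.7}$$
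Let $j$ be good, with $m+L<j\le n-L$. Since $\pi_{n,j}\le2\pi_{n,l}$ for $|l-j|\le L$, (3.6) implies
$$\pi_{n,j}\alpha_j\theta_j\le\varepsilon\pi_{n,j}\alpha_j+\frac1{2L+1}\sum_{|l-j|\le L}\pi_{n,l}\Delta_l .$$
After summation over these $j$, the first terms contribute at most $\varepsilon$, and the second terms are absorbed by the negative terms in (3.7). The term $\pi_{n,m}V_m$ and the terms $\pi_{n,j}\alpha_j\theta_j$ with $j\le m+L$ or $j>n-L$ tend to zero by (3.2).

It remains to treat the times that are not good. If $n\in B_k$ and $j\in B_{k'}$ with $k'<k$, then $\pi_{n,j}\le\exp(-(k-k'-1))$. Since $1+\sum_{s\ge0}\exp(-s)<3$, we obtain
$$\limsup_nV_n\le\varepsilon+3K\sum_{i\in J}\beta(i,R',L).$$
Here $J$ and $R'$ do not depend on $L$. Letting $L\to\infty$ and then $\varepsilon\to0$ gives $V_n\to0$. Weak convergence follows from (U1), and the last assertion follows from (2.4). □

The conditions (3.2) and $(O_1)$ cannot be weakened, even for regular functions.

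**Theorem 3.2** *Let an order and weights be given. Suppose that* (3.2) *fails, or that* (3.2) *holds and $(O_1)$ fails. Then there are a separable Hilbert space $H$, a regular $f$, 1-inverse strongly monotone mappings $A_i:H\to H$ with $0\in\mathcal F$, steps $r_n\ge1$ and points $u,x_0$ for which* (3.1) *does not converge weakly to $P^f_{\mathcal F}u$. At most two of the $A_i$ are distinct.*

*Proof* First take $H=\mathbb R$, $f(x)=x^2/2$ and $r_n=1$. If $\alpha_n\not\to0$, let $A_ix=x$ and $u=x_0=1$; then $x_n\ge\alpha_n/2$. If $\sum\alpha_n<\infty$, let $A_i=0$, $u=1$ and $x_0=0$; then $1-x_n\ge\prod_j(1-\alpha_j)>0$.

Now assume (3.2), and let $(O_1)$ fail for the index $\iota$. Call $n$ *marked* if $i(n)=\iota$.

*Case 1.* For some $\varepsilon>0$, there are intervals of unmarked times that start arbitrarily late and have weight at least $\varepsilon$. On $\mathbb R$, take $A_\iota x=x$, $A_i=0$ for $i\ne\iota$, and $u=x_0=1$. Then $\mathcal F=\{0\}$, but $x_n\ge1-\exp(-\varepsilon)$ at the end of each such interval.

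*Case 2.* Otherwise there are infinitely many marked times, and the weights of the runs of unmarked times tend to zero. Put
$$h^L(n)=\tfrac14\min\{1,\operatorname{dist}(n,\text{marked times})/L\}.$$
Steps 1–3 below use only the following properties of $h^L$. It takes values in $[0,\frac14]$ and vanishes at marked times. Moreover, there is $\varepsilon_0>0$ such that, for every $L$, the times with $h^L(n)=\frac14$ have weight at least $\varepsilon_0$ in infinitely many blocks.

We shall prescribe the points $x_n$ and the gradients $\xi_n$, and then construct the mappings and $f$. Let $H$ have orthonormal basis $u=e_0,e_1,e_2,\dots$, and put $\kappa=\frac12\exp(-6)$.

**Step 1: the orbit.** Start with $b_0=0$, $\delta_1=\frac14$ and $s_0=1$. At stage $k\ge1$, the numbers $b_{k-1}$ and $\delta_k$ are known. Put $L=k+1$ and $q=1-1/L$.

Choose a late block in which the times with $h^L(n)=\frac14$ have weight at least $\varepsilon_0$. Let $j_k$ be the last of these times that has positive weight. Let $a=a_k$ be the last marked time before the block, and let $b=b_k$ be the first marked time after $j_k$. Take the block so late that:

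- $a>b_{k-1}$, and $\alpha_n\le\frac12$ for $n\ge a$;
- $\sum_{a<n<b}\alpha_n\le3$;
- every run of unmarked times after $a$ has weight at most $\kappa\delta_k/(8L)$.

Call the times in $[b_{k-1},a)$ *idle*, and call $[a,b)$ the $k$th *window*. For $n\ge1$ in these two intervals, put
$$s_n=\begin{cases}\alpha_n+(1-\alpha_n)s_{n-1},&n\text{ unmarked},\\ \delta_k(1+1/n),&n\text{ marked and idle},\\0,&n\text{ marked and in the window}.\end{cases}$$
At idle times let $\rho_n=s_n\in(\delta_k,1]$ and $\hat x_n=\hat\xi_n=u$.

For the window, choose $\epsilon\in(0,\frac1{2L}]$ with $(1-2\epsilon)^{b-a}\ge\frac12$. Put $h_a=\frac14$ and $\rho_a=\delta_k/8$. For $a<n<b$, put $h_n=h^L(n)$ and
$$\rho_n=(1-2\epsilon)\big[(1-\alpha_n)\rho_{n-1}+\alpha_nh_n\big].$$
Since $1-\alpha_n\ge\exp(-2\alpha_n)$, throughout the window
$$\kappa\delta_k/8\le\rho_n\le1,\qquad\sigma_n:=s_n/\rho_n\le1/L,\qquad\rho_{j_k}\ge\kappa\varepsilon_0/4 .\tag{3.8}$$

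Let $\gamma_a=e_a$ and $\gamma_n=q\gamma_{n-1}+\sqrt{1-q^2}\,e_n$, so that $\langle\gamma_n,\gamma_m\rangle=q^{|n-m|}$. Put $w_a=\gamma_a$ and $P_a=1$. For $a<n<b$, put
$$P_n=1-h_n\sigma_n,\qquad Q_n=1-\epsilon-h_n\sigma_{n-1},\qquad w_n=P_n\gamma_n+\frac{Q_n-qP_n}{1-q^2}(\gamma_{n-1}-q\gamma_n).$$
Then $P_n,Q_n\in(0,1]$ and $|Q_n-qP_n|\le\frac5{4L}$. Direct computation gives
$$\langle w_n,\gamma_m\rangle=\begin{cases}q^{m-n}P_n,&m\ge n,\\q^{n-1-m}Q_n,&m<n,\end{cases}\qquad\|w_n-\gamma_n\|\le\frac2{\sqrt L}.\tag{3.9}$$
In the window let $\hat x_n=h_nu+w_n$ and $\hat\xi_n=\sigma_nu+\gamma_n$.

At all times set
$$x_n=\rho_n\hat x_n,\qquad\xi_n=\rho_n\hat\xi_n,\qquad d_n=\alpha_nu+(1-\alpha_n)\xi_{n-1}-\xi_n\quad(n\ge1).$$
Then $\langle\hat x_n,\hat\xi_n\rangle=1$, $\|\hat x_n\|\le3$ and $\|\hat\xi_n\|\le\frac32$. The number $c_n:=\langle d_n,u\rangle=\alpha_n+(1-\alpha_n)s_{n-1}-s_n$ vanishes at unmarked times and lies in $[0,1]$ in the window.

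For $a<n<b$ we have $\langle\hat x_n,\hat\xi_{n-1}\rangle=1-\epsilon$, and hence
$$\langle d_n,\hat x_n\rangle=\alpha_nh_n+(1-\epsilon)(1-\alpha_n)\rho_{n-1}-\rho_n>0 .$$
Also $\langle d_a,\hat x_a\rangle=c_a/4-\delta_k/8>0$, because $c_a\ge s_{a-1}>\delta_k$. Finally, $s_{b-1}>0$ by the choice of $j_k$. We end the stage by choosing $\delta_{k+1}>0$ with
$$2\delta_{k+1}<\min\Big\{\delta_k,\ s_{b-1},\ \min_{a\le n<b}\langle d_n,x_n\rangle\Big\}.\tag{3.10}$$

**Step 2: the mappings.** For $a<n<m<b$, (3.9) and $1-2\epsilon\ge q$ give
$$\langle d_n,w_m\rangle=q^{m-1-n}Q_m\big[q(1-\alpha_n)\rho_{n-1}-\rho_n\big]\le0 .$$
For $n=a$ the same holds, with the bracket replaced by $-\rho_a$. Different windows share only the direction $u$. Therefore
$$\langle d_n,x_m\rangle\le c_n\langle u,x_m\rangle\qquad(n\text{ in a window},\ m>n).\tag{3.11}$$

At unmarked times $c_n=0$. So Lemma 2.4 applies to the unmarked window times, with $Z=\{su:0\le s\le1\}$. Use the resulting mapping as $A_i$ for all $i\ne\iota$. At unmarked idle times we have $d_n=0$ and $x_n\in Z$, so any $r_n\ge1$ will do.

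Next we check the hypothesis of Lemma 2.4 for the marked times, with $Z=\{0\}$. For marked $m$, the number $\langle u,x_m\rangle$ equals $\delta_k(1+1/m)$ on $[b_{k-1},a_k)$, equals $\delta_k/32$ at $a_k$, and vanishes on $(a_k,b_k)$.

If $n$ is marked and lies in the $k$th window, then (3.10) and (3.11) give $\mu_n\ge\langle d_n,x_n\rangle-2\delta_{k+1}>0$.

If $n$ is marked and idle, then $c_n\ge s_{n-1}-s_n>0$; for $n=b_{k-1}$ this uses (3.10). For $x=0$ and for $x=x_m$ with $m>n$, we have $\langle d_n,x_n-x\rangle=c_n(s_n-\langle u,x\rangle)$. At later marked times $\langle u,x_m\rangle\le\delta_k(1+\frac1{n+1})$, so again $\mu_n>0$.

Lemma 2.4 now provides $A_\iota$. We have obtained $0\in\mathcal F$ and
$$r_nA_{i(n)}x_n=d_n\qquad(n\ge1).\tag{3.12}$$

**Step 3: the data.** For the family $(x_n,\xi_n,\rho_n^2/2)_{n\ge0}$,
$$\Gamma(n,m)=\tfrac12(\rho_n-\rho_m)^2+\rho_n\rho_m\tau_{nm},\qquad\tau_{nm}:=1-\langle\hat x_n,\hat\xi_m\rangle .\tag{3.13}$$
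If both times are idle, then $\tau_{nm}=0$. If they lie in the same window, then $h_n\sigma_m\le(1-q)/4$, and (3.9) gives
$$\tau_{nm}\ge\begin{cases}\frac34(1-q^{m-n}),&m\ge n,\\ \epsilon,&m=n-1,\\ \frac34(1-q^{n-1-m}),&m<n-1.\end{cases}\tag{3.14}$$
In all other cases $\tau_{nm}\ge\frac12$. Thus we have a data set.

Let $\Gamma(n,m)\to0$ along a sequence of pairs. Every subsequence has a further subsequence on which $\rho_n$ and $\rho_m$ have a common limit. By (3.13) and (3.14), we may also assume that one of the following holds along it:

1. the common limit is zero;
2. both times are idle, or $n=m$;
3. both times lie in $(a_k,b_k)$, where $k\to\infty$ and $q^{|n-m|}\to1$.

Here we used that each window is finite and that $\rho_{a_k}\to0$. In the first two cases, $x_n-x_m\to0$ and $\xi_n-\xi_m\to0$. In the third, $\gamma_n-\gamma_m\to0$ and $\sigma_n,\sigma_m\to0$, so again $\xi_n-\xi_m\to0$. Hence the dual data satisfy the hypothesis of Lemma 2.2(i).

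**Step 4: conclusion.** In the third case $|n-m|/L\to0$. The definition of $h^L$ then gives $h_n-h_m\to0$, and (3.9) gives $x_n-x_m\to0$. So the data themselves also satisfy the hypothesis of Lemma 2.2(i).

Lemma 2.3 yields a regular $f$ with $\nabla f(x_n)=\xi_n$. In particular, $\nabla f(u)=u$, since $x_0=\xi_0=u$. By (3.12), $\{x_n\}$ is the sequence (3.1). It has no weak limit, because $\langle u,x_{b_k}\rangle\to0$, whereas $\langle u,x_{j_k}\rangle\ge\kappa\varepsilon_0/16$ by (3.8). □

The next two theorems concern the assumptions on $f$.

**Theorem 3.3** *Let $I$ have at least two elements. For every order and all weights, there is an example as in Theorem 3.2, except that $f$, instead of being regular, is admissible, locally uniformly convex, and uniformly Fréchet differentiable on bounded sets.*

*Proof* By Theorem 3.2 we may assume (3.2). Of two given indices, one carries at most half of the weight in infinitely many blocks. Take it as $\iota$. Case 1 of the preceding proof is unchanged. In Case 2, carry out Steps 1–3 with $\varepsilon_0=\frac12$, and with $h^L=\frac14$ at all unmarked times and $h^L=0$ at marked times. By Lemma 2.3 and the end of Step 4, it suffices to find a locally uniformly convex interpolant of the data.

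Delete repeated triples. We have $s_n\to0$, and hence $\xi_n\rightharpoonup0$. From (3.13), (3.14) and $s_n\to0$, we get $\inf_{n\ne m}\Gamma(n,m)>0$ for each $m$.

Apply Lemma 2.2(ii) with $\varphi_0=\frac1{18}\|\cdot\|^2$ and coefficients at most $\frac1{72}$. Since $\ell_n(x)=\langle\xi_n,x\rangle-\rho_n^2/2$, the interpolant $\varphi$ is locally uniformly convex at every $x\ne0$. Moreover,
$$\ell_n(x)+\tfrac1{72}\|x-x_n\|^2\le\tfrac32\rho_n\|x\|-\tfrac14\rho_n^2+\tfrac1{36}\|x\|^2\le3\|x\|^2 .$$
Thus $\frac1{18}\|x\|^2\le\varphi(x)\le3\|x\|^2$. By (2.5), $2\Lambda_\varphi(0,y)\ge(t/18-3t^2)\|y\|^2$. Taking $t=1/108$ shows that $\varphi$ is locally uniformly convex at $0$ as well. □

**Theorem 3.4** *There are a separable Hilbert space, an admissible $f$ that is continuously Fréchet differentiable and uniformly convex on bounded sets, and bounded linear monotone mappings $A_1,A_2$ with $\mathcal F=\{0\}$, such that the following holds. For the cyclic order, $r_n=1$, and suitable $u$, $x_0$ and weights satisfying* (3.2), *the sequence* (3.1) *converges weakly to a nonzero point.*

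*Proof* Let $X=\mathbb Re\oplus L^2(\frac12,1)$, where $\|e\|=1$. Let $T$ fix $e$ and act on $L^2(\frac12,1)$ as multiplication by $t$. On $H=X\oplus X$, define
$$A_1(y,w)=(w,-y),\qquad A_2(y,w)=(T^{-1}y-y-T^{-1}w,\ T^{-1}y).$$
Both mappings are bounded, linear and monotone, and $\mathcal F=\{0\}$.

Put $\gamma_n=t^n/\|t^n\|$, $\lambda_n=\|t^n\|/\|t^{n-1}\|\in(\frac12,1)$ and $\theta_n=1-\lambda_n$. The $\gamma_n$ are distinct unit vectors with $\gamma_n\rightharpoonup0$, and $\theta_n\sim1/(2n)$. Define
$$p_n=e+\gamma_n,\qquad q_n=Tp_n=e+\lambda_{n+1}\gamma_{n+1},$$
$$d_n=3\theta_ne+(1-\theta_n)q_{n-1}-p_n=2\theta_ne-(1-\lambda_n^2)\gamma_n .$$
With $g_{nl}=1-\langle\gamma_n,\gamma_l\rangle=\frac12\|p_n-p_l\|^2$, we have $\langle d_n,p_l\rangle=\theta_n^2+(1-\lambda_n^2)g_{nl}$.

Choose $0<\eta_n<\min\{\theta_n^2,\frac18\inf_{l\ne n}g_{nl}\}$, and consider the triples
$$[y]=\big((y,0),(y,0),\tfrac12\|y\|^2\big),\qquad y\in\{3e,q_0,q_1,\dots\},$$
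$$[n]=\big((p_n,d_n),(p_n,p_n),1+\theta_n^2-\eta_n\big),\qquad n\ge1 .$$
Direct computation gives
$$\begin{aligned}\Gamma([y],[y'])&=\tfrac12\|y-y'\|^2,&\Gamma([n],[l])&=\lambda_n^2g_{nl}+\eta_l-\eta_n\ge\tfrac18g_{nl},\\ \Gamma([y],[n])&=\tfrac12\|y-p_n\|^2+\eta_n,&\Gamma([n],[y])&=\tfrac12\|y-p_n\|^2+\theta_n^2-\eta_n.\end{aligned}$$
The sequences $\{p_n\}$ and $\{q_n\}$ have no norm-convergent subsequences. So if either argument of $\Gamma$ is fixed, its infimum over the other triples is positive. Together with $d_n\to0$, this shows that Lemma 2.2(i) applies to the data.

The affine functions of the dual data converge pointwise to $\langle\cdot,(e,0)\rangle-1$. Each triple $(x_j,\xi_j,f_j)$ satisfies $\|\xi_j\|\le3$ and $\langle\xi_j,x_j\rangle-f_j\ge\langle\xi_j,(e,0)\rangle-\frac12$. Hence Lemma 2.2(ii), with
$$\varphi_0(\xi)=\langle\xi,(e,0)\rangle-\tfrac34+\tfrac1{36}\|\xi\|^2,$$
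gives a locally uniformly convex interpolant of the dual data. Lemma 2.3 now provides $f$.

Take $u=(3e,0)$, $x_0=(q_0,0)$, $\alpha_{2n-1}=\theta_n$ and $\alpha_{2n}=0$. We have
$$(\nabla f+A_1)(p_n,d_n)=(p_n+d_n,0)=\theta_n\nabla f(u)+(1-\theta_n)\nabla f(q_{n-1},0),$$
$$(\nabla f+A_2)(q_n,0)=(p_n,p_n)=\nabla f(p_n,d_n).$$
Thus $x_{2n-1}=(p_n,d_n)$ and $x_{2n}=(q_n,0)$, and so $x_n\rightharpoonup(e,0)$. □

Theorems 3.1 and 3.2, with Lemma 2.1, give the announced characterization.

**Corollary 3.5** *For a given order and given weights, the following are equivalent.*

(i) *Conditions* (3.2) *and $(O_1)$ hold.*

(ii) *The sequence* (3.1) *converges strongly to $P^f_{\mathcal F}u$ for every reflexive $E$, every admissible, locally uniformly convex $f$ satisfying* (U1) *and* (U2), *all maximal monotone $A_i$ with $\mathcal F\ne\emptyset$, all $u,x_0$, and all steps with $\inf r_n>0$.*

(iii) *It converges weakly to $P^f_{\mathcal F}u$ for all such data in which $E$ is a Hilbert space and $f$ is regular.*

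For the original scheme we obtain the following result.

**Corollary 3.6** *Let $C\subset E$ be nonempty, closed and convex. Let $A_1,\dots,A_N:C\to E^*$ be monotone and hemicontinuous, with $\mathcal F=\bigcap_iVI(C,A_i)\ne\emptyset$. Let $f$ be admissible and locally uniformly convex, and let it satisfy* (U1). *Assume* (3.2), *$\inf r_n>0$, and either* (U2) *or $r_n\to\infty$. Then* (1.1) *converges strongly to $P^f_{\mathcal F}u$.*

*Proof* Apply (3.1) cyclically to $A_1+N_C,\dots,A_N+N_C,N_C$. In the $n$th cycle use the step $r_n$, place the weight $\alpha_n$ on the last mapping, and place weight zero on the others. The resolvent of $N_C$ is $P_C^f$, so (1.1) is a subsequence of (3.1). Condition $(O_1)$ holds because the order is cyclic, and Theorem 3.1 applies. □

## 4 Application

We give two settings in which (U2) is not needed. The first is convex minimization.

**Theorem 4.1** *Let $g_i:E\to(-\infty,+\infty]$, $i\in I$, be proper, lower semicontinuous and convex, with a common minimizer, and let $A_i=\partial g_i$. Let $f$ be admissible and satisfy* (U1). *If $\inf r_n>0$ and* (3.2) *and $(O_1)$ hold, then the conclusions of Theorem 3.1 hold.*

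*Proof* In case (a) of Theorem 3.1, (U2) was used only in Step 3, to show that $z\in A_i^{-1}(0)$. Here
$$g_i(x_l)-g_i(p)\le\langle a_l,x_l-p\rangle\le\Delta_l/c\to0 .$$
Since $x_l\rightharpoonup z$, weak lower semicontinuity shows that $z$ minimizes $g_i$. □

The second is random selection of the mappings.

**Theorem 4.2** *Let the $i(n)$ be independent and identically distributed, with $\mathbb P(i(n)=i)>0$ for every $i\in I$. Let the weights be deterministic, with $\sum\alpha_n=\infty$.*

(i) *If $\alpha_n\log n\to0$, then almost surely the conclusions of Theorem 3.1 hold for every admissible $f$ satisfying* (U1), *all maximal monotone $A_i$ with $\mathcal F\ne\emptyset$, all $u,x_0$, and all steps with $\inf r_n>0$.*

(ii) *If $I$ has at least two elements, $\{\alpha_n\}$ is nonincreasing, and $\alpha_n\log n\not\to0$, then there is a fixed example on $\mathbb R$ in which, almost surely, $x_n\not\to P^f_{\mathcal F}u$.*

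*Proof* (i) Fix $i$, $R$ and $L$. Let $X_n$ be the indicator of the event that $[n,n+L]$ does not contain $R$ consecutive uses of $i$. Then
$$\mathbb EX_n\le\varepsilon_L:=\big(1-\mathbb P(i(1)=i)^R\big)^{\lfloor L/R\rfloor}.$$
Within a residue class $S$ modulo $L+1$, the $X_n$ are independent. For $t>0$, Hoeffding's inequality [22] gives
$$\mathbb P\Big(\sum_{n\in B_k\cap S}\alpha_n(X_n-\mathbb EX_n)>t\Big)\le\exp\Big(-2t^2\Big/\sum_{n\in B_k}\alpha_n^2\Big).$$
Since $n\ge k$ on $B_k$, we have $\sum_{B_k}\alpha_n^2\le2\max_{B_k}\alpha_n=o(1/\log k)$. These probabilities are therefore summable in $k$. By the Borel–Cantelli lemma, $\beta(i,R,L)\le2\varepsilon_L$ almost surely. Hence $(O_R)$ holds almost surely for all $R$, and Theorem 3.1(b) applies.

(ii) Fix $\iota\in I$. Put $\pi=\mathbb P(i(1)\ne\iota)\in(0,1)$ and $l_n=\lceil\log n/(2\log(1/\pi))\rceil$. For large $n$, the interval $(n/2,n]$ contains at least $n/(4l_n)$ disjoint intervals of length $l_n$. Each of them avoids $\iota$ with probability at least $\pi n^{-1/2}$. The probability that none does is at most $\exp(-\pi\sqrt n/(4l_n))$, which is summable.

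So, almost surely, for all large $n$ there is an interval in $(n/2,n]$ that avoids $\iota$ and has weight at least $l_n\alpha_n$. Since $\limsup l_n\alpha_n>0$, the example in Case 1 of Theorem 3.2 applies. □

**Remark 4.3** By Lemma 2.1(ii), Corollary 3.6 contains Theorem 3.1 of [5]. By Lemma 2.1(iii), it applies in every separable reflexive space. Theorem 4.1 extends Theorem 4.1 of [5] to countably many nonsmooth functions, with no uniform smoothness assumption on $f$.

**Remark 4.4** For $\alpha_n=1/(n+1)$, condition $(O_1)$ says that, for each $i$, the upper density of the times farther than $L$ from every use of $A_i$ tends to zero as $L\to\infty$. Unbounded waiting times are therefore allowed. However, if the waiting times of one mapping tend to infinity, no matter how slowly, then convergence fails for some regular $f$ and suitable mappings and steps.

**Remark 4.5** The necessity results concern classes of problems. In Theorems 3.2 and 3.3, the function $f$ depends on the order and the weights, and the steps may grow rapidly. We do not determine the exact order condition for a single fixed function, such as $\frac12\|\cdot\|^2$ on a Hilbert space. Nor do we claim that condition (b) of Theorem 3.1 is necessary when (U2) is dropped.

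## References

1. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
2. Kohsaka, F, Takahashi, W: Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. Abstr. Appl. Anal. **2004**, 239-249 (2004)
3. Aoyama, K, Kimura, Y, Kohsaka, F: Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628 (2012)
4. Suantai, S, Cho, YJ, Cholamjiak, P: Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. Comput. Math. Appl. **64**, 489-499 (2012)
5. Shahzad, N, Zegeye, H, Alotaibi, A: Convergence results for a common solution of a finite family of variational inequality problems for monotone mappings with Bregman distance function. Fixed Point Theory Appl. **2013**, 343 (2013)
6. Uba, MO: Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427 (2026)
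7. Cegielski, A: Application of quasi-nonexpansive operators to an iterative method for variational inequality. SIAM J. Optim. **25**, 2165-2181 (2015)
8. Censor, Y, Nisenbaum, A: String-averaging methods for best approximation to common fixed point sets of operators: the finite and infinite cases. arXiv:2103.07891 (2021)
9. Iiduka, H: Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems. arXiv:2604.21443 (2026)
10. Madariaga, JI: An abstract stochastic Haugazeau method for best approximation. arXiv:2603.00891 (2026)
11. Borwein, J, Guirao, AJ, Hájek, P, Vanderwerff, J: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081-1091 (2009)
12. Kohsaka, F, Takahashi, W: Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces. SIAM J. Optim. **19**, 824-835 (2008)
13. Genel, A, Lindenstrauss, J: An example concerning fixed points. Isr. J. Math. **22**, 81-86 (1975)
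14. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
15. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
16. Fabian, M, Zajíček, L, Zizler, V: On residuality of the set of rotund norms on a Banach space. Math. Ann. **258**, 349-351 (1982)
17. Bauschke, HH, Borwein, JM, Combettes, PL: Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. Commun. Contemp. Math. **3**, 615-647 (2001)
18. Bauschke, HH, Borwein, JM, Combettes, PL: Bregman monotone optimization algorithms. SIAM J. Control Optim. **42**, 596-636 (2003)
19. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75-88 (1970)
20. Butnariu, D, Resmerita, E: Bregman distances, totally convex functions and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal. **2006**, Article ID 84919 (2006)
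21. Deville, R, Godefroy, G, Zizler, V: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
22. Hoeffding, W: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13-30 (1963)
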